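# The Sparsity Gap and the Sharp Estimation Error of the $\ell_1$ over $\ell_2$ Proximity Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operator of $h(x)=\|x\|_1/\|x\|_2$ can be evaluated by comparing one candidate for each support size. We ask which of these candidates can ever win. On $n$ samples of Gaussian noise, with probability tending to one, no regularization parameter selects a support size between $2$ and $(p_*-\varepsilon)n$, where $p_*\approx0.355$ is explicit and sharp. As a result, recovering the support of $s$ equal spikes has a sharp amplitude threshold $\sqrt{2\gamma}\,(n/s)^{1/4}$, with $\gamma\approx0.78$. The worst-case squared error over $s$-sparse signals is $(2\gamma+o(1))\sqrt{sn}$, whereas the minimax risk is asymptotic to $2s\log(n/s)$. The lower bound holds even if the parameter is chosen with knowledge of the signal and the noise, and a data-driven parameter attains it. For $\ell_1/\ell_2$ penalized least squares with $m\ll n$ Gaussian measurements, the corresponding error is $(1+o(1))\sqrt{2sm\log(n/m)}$. In denoising, the loss comes from global minimization: a candidate that is only required to be locally optimal attains the minimax order.

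## 1 Introduction

Fix $a\in[0,1]$ and consider the sparsity measure

$$
h(x)=\begin{cases}\|x\|_1/\|x\|_2,&x\ne0,\\ a,&x=0.\end{cases}
$$

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\mu>0$, the penalized $\ell_1/\ell_2$ model has the solution set

$$
\mathcal M_\mu(y):=\operatorname*{argmin}_{x\in\mathbb R^n}Q(x),\qquad Q(x):=\tfrac12\|Ax-y\|_2^2+\mu h(x).
$$

When $A=I$, this set is $\operatorname{prox}_{\mu h}(y)$. The model is used to estimate a sparse vector $\theta$ from noisy data $y=A\theta+\xi$.

One line of earlier work concerns computation. Tao [10] described a proximal point in terms of its unknown sparsity, and Jia, Prater-Bennette and Shen [7] reduced the problem to the sphere. Shen and Song [9] obtained an exact method, which constructs at most one candidate for each support size and keeps those with the smallest objective. A second line concerns recovery. Xu, Narayan, Tran and Webster [14] proved recovery and robustness results for constrained $\ell_1/\ell_2$ minimization, and Tao and Zhang [11] studied existence and sparsity of minimizers of $Q$. To our knowledge, neither the support sizes that the penalized model can select nor its statistical error has been determined.

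The closest lower bounds concern convex penalties. Bellec [1] treats small parameters through a noise barrier and large parameters through bias, and our lower bound has the same two-sided form. Berk, Plan and Yilmaz [3] showed that residual-constrained $\ell_1$ denoising has worst-case risk growing as a power of $n$ for every deterministic parameter. In their setting the solution path still contains the optimal soft-thresholding estimator. Here the entire path fails, so no tuning rule can help.

Our approach compares a minimizer with two competitors: the origin and a vector that fits the noise. The second comparison forces $\mu$ to be large whenever the minimizer does not overfit. The first then shows that signals well above the noise level are erased.

We obtain three main results. First, we identify a range of support sizes that no parameter selects, and deduce the threshold for support recovery (Theorem 3.2 and Corollary 3.4). Second, we find the worst-case error of the optimally tuned model, with its constant, for denoising and for Gaussian measurements (Theorem 5.1). This error is of larger order than $s\log(n/s)$, which is the minimax order in denoising [5] and is attained by the Lasso in both settings [2]. Third, we show that a locally optimal candidate of [9] attains the minimax order (Theorem 6.1).

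Section 2 derives the comparison inequalities, and Section 3 establishes the gap. Section 4 collects random estimates, which Section 5 uses to determine the error. Section 6 treats the locally optimal candidate.

## 2 Comparison inequalities

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the support size. Soft thresholding is defined by $(S_ty)_i=\operatorname{sign}(y_i)(|y_i|-t)_+$. Since $\|g-S_tg\|_\infty\le t$,

$$
|\langle g,d\rangle|\le t\|d\|_1+\|S_tg\|\,\|d\|\qquad(g,d\in\mathbb R^n,\ t\ge0).\tag{2.1}
$$

Define the gain $\Gamma(x):=\|y\|^2-\|y-Ax\|^2$. Minimizing $Q$ is equivalent to maximizing $\Gamma-2\mu h$.

**Lemma 2.1.** *If $x\in\mathcal M_\mu(y)$, then $\langle y,Ax\rangle=\|Ax\|^2=\Gamma(x)$. Moreover,*

$$
2\mu\,(h(x)-1)\le\|Ax\|^2,\tag{2.2}
$$

*and, for every $v\in\mathbb R^n$,*

$$
2\mu\,(h(v)-h(x))\ge\Gamma(v)-\|Ax\|^2.\tag{2.3}
$$

*Proof.* By scale invariance, $c=1$ minimizes $\|y-cAx\|^2$ over $c>0$. This gives the identities. The inequalities follow from $Q(x)\le Q(0)$, $a\le1$, and $Q(x)\le Q(v)$. ∎

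A comparison of the origin with an exact fit appears in [11, Theorem 4]. Comparing a minimizer with both lets us eliminate $\mu$. If $A$ has rank $m$, some $m$-sparse $v$ satisfies $Av=y$, and (2.2)–(2.3) give

$$
(\sqrt m-1)\,\|Ax\|^2\ge(h(x)-1)\,\|y\|^2 .
$$

Under unit noise, $\|y\|^2$ is at least of order $m$. A minimizer with $h(x)\approx\sqrt s$ therefore needs energy at least of order $\sqrt{sm}$, whatever the matrix and the parameter. The later sections make this observation sharp.

For $A=I$, Lemma 2.1 also gives $\|x\|\le\|y\|_\infty h(x)$. The soft-thresholding form in the next lemma restates the candidate formula of [9, Section 3]. We include a direct proof, which also supplies the inequalities we need.

**Lemma 2.2.** *Let $x\in\operatorname{prox}_{\mu h}(y)$ with $\|x\|_0\ge2$. Put $r=\|x\|$, $H=h(x)$, $t=\mu/r$ and $z=\|y\|_\infty$. Then $x$ is a positive multiple of $S_ty$, and*

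$$
r=\|S_ty\|+tH,\qquad \|S_ty\|\ge t(H-2),\qquad 2\mu\le z^2(H+1).\tag{2.4}
$$

*Proof.* Choose $j$ with $|y_j|=z$. Taking $v=y_je_j$ in (2.3) gives $2\mu(H-1)\le r^2-z^2$. Since $H>1$, we have $r>z$. Since $r-z\le z(H-1)$, we also have $2\mu\le z(r+z)$. This proves the last inequality in (2.4) and shows that $t<z$.

The first-order condition at $x$ is

$$
y-cx\in t\,\partial\|\cdot\|_1(x),\qquad c=1-tH/r.
$$

We have $x_iy_i\ge0$ for all $i$, since otherwise a sign change would decrease $Q$. Hence $c\le0$ would imply $|y_i|\le t$ for all $i$, contrary to $t<z$. Thus $c>0$, $cx=S_ty$, and $\|S_ty\|=r-tH$. Finally, (2.2) reads $r\ge2t(H-1)$, which is the middle inequality. ∎

## 3 The sparsity gap

We now take $A=I$ and $y=\theta+\xi$ with $\xi\sim\mathcal N(0,I_n)$. From here on, $n\to\infty$, the signal $\theta$ is a deterministic sequence, and "w.h.p." means with probability tending to one. All $o_P$ and $O_P$ terms are uniform in $\mu$ and in the choice of minimizer.

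Let $Z$ be standard normal with density $\phi$. For $t\ge0$, define

$$
p(t)=\mathbb P(|Z|>t),\qquad \alpha(t)=\mathbb E(|Z|-t)_+,\qquad \beta(t)=\bigl(\mathbb E(|Z|-t)_+^2\bigr)^{1/2}.
$$

Direct calculation gives $\alpha=2\phi-tp$, $\beta^2=p-t\alpha$ and $\beta'=-\alpha/\beta$. We also put

$$
\nu(t):=t\,(\beta+t\alpha/\beta)=tp/\beta,\qquad \gamma:=2\sup_{t\ge0}t\beta(t).
$$

**Lemma 3.1.** *The function $\beta^2-t\alpha$ has a unique zero $t_*$, lying in $(0,1)$. It is positive before $t_*$ and negative after $t_*$. Moreover, $\gamma=2t_*\beta(t_*)=\nu(t_*)$, and $\nu$ is strictly increasing on $[0,1]$.*

*Proof.* Marginals of log-concave functions are log-concave [8], so $p$ and $\beta$ are log-concave. Thus $2\phi/p$ and $\alpha/\beta^2$ are nondecreasing, and $t\alpha/\beta^2$ increases strictly from $0$. At $t=1$ we have $\beta^2-t\alpha=3p(1)-4\phi(1)<0$. This proves the statements about $t_*$. The formulas for $\gamma$ follow from $(t\beta)'=(\beta^2-t\alpha)/\beta$. Finally, for $0<t\le1$,

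$$
\frac{\nu'}{\nu}=\frac1t-\frac{2\phi}{p}+\frac{\alpha}{\beta^2}
\ge1-\frac{2\phi(1)}{p(1)}+\sqrt{\frac2\pi}>1-1.53+0.79>0.\qquad∎
$$

The number $t_*$ solves $(1+2t^2)p(t)=4t\phi(t)$. With $p_*:=p(t_*)$,

$$
t_*\approx0.925,\qquad p_*\approx0.355,\qquad \gamma=t_*\sqrt{2p_*}\approx0.78 .
$$

Suppose that $\|\theta\|^2=o(n)$. Then, in probability and uniformly for $t$ in any bounded interval,

$$
\frac{\|S_ty\|_0}{n}\to p(t),\qquad \frac{\|S_ty\|_1}{n}\to\alpha(t),\qquad \frac{\|S_ty\|}{\sqrt n}\to\beta(t).\tag{3.1}
$$

For $\theta=0$, this follows from the law of large numbers, monotonicity in $t$, and continuity of the limits. The general case follows because $S_t$ is $1$-Lipschitz in each coordinate and only $o(n)$ entries of $\theta$ exceed any fixed positive level in modulus.

The inequality $t(|z|-t)_+\le z^2/4$ gives

$$
\sup_{t\ge T}t^2\|S_t\xi\|^2\le\frac1{16}\sum_i\xi_i^4\,\mathbf 1_{\{|\xi_i|>T\}}.\tag{3.2}
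$$

Combining (3.1) with (3.2) for large $T$, we obtain

$$
2\sup_{t\ge0}t\|S_t\xi\|=(\gamma+o_P(1))\sqrt n.\tag{3.3}
$$

Our noise-fitting competitor is the orthogonal projection $v$ of $y$ onto the line spanned by $S_{t_*}y$. Its gain is $\Gamma(v)=(\|S_{t_*}y\|+t_*h(v))^2$. By (3.1) and Lemma 3.1,

$$
\frac{\Gamma(v)}n\to2p_*>\frac12,\qquad \frac{\Gamma(v)}{2h(v)\sqrt n}\to\gamma
$$

in probability. Hence (2.3) shows that, w.h.p., every $\mu>0$ and every $x\in\operatorname{prox}_{\mu h}(y)$ satisfy

$$
\mu\ge(\gamma+o_P(1))\sqrt n\,\bigl(1-2\|x\|^2/n\bigr).\tag{3.4}
$$

**Theorem 3.2.** *Let $\|\theta\|^2=o(n)$ and fix $\varepsilon\in(0,1/10)$.*

*(i) W.h.p., for all $\mu>0$ and all $x\in\operatorname{prox}_{\mu h}(y)$, one of the following alternatives holds:*

$$
\begin{aligned}
&\text{dense:}&&\|x\|_0\ge(p_*-\varepsilon)n&&\text{and}\quad\mu\le(\gamma+\varepsilon)\sqrt n;\\
&\text{sparse:}&&\|x\|_0\le\varepsilon n&&\text{and}\quad\mu\ge(\gamma-\varepsilon)\sqrt n.
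\end{aligned}
$$

*(ii) If $\|\theta\|^2=o(n/\log n)$, then w.h.p. every proximal point in the sparse alternative satisfies $\|x\|_0\le1$ or $\operatorname{supp}x\subseteq\operatorname{supp}\theta$.*

*(iii) If $t_0\in(0,t_*)$ is fixed and $\mu=\nu(t_0)\sqrt n$, then every proximal point satisfies $\|x\|_0/n=p(t_0)+o_P(1)$. Thus every fraction in $(p_*,1)$ is attained in the limit.*

*Proof.* (i) Choose $t_1\in(t_*,1)$ with $p(t_1)>p_*-\varepsilon$ and $\nu(t_1)<\gamma+\varepsilon$. Choose $T>1$ such that

$$
p(T)<\varepsilon,\qquad 2/T^2<\varepsilon,\qquad \mathbb E\bigl[Z^4\mathbf 1_{\{|Z|>T\}}\bigr]<1/4.
$$

If $\|x\|_0\le1$, then $\|x\|\le\|y\|_\infty=o_P(\sqrt n)$, and (3.4) gives the sparse alternative. Otherwise, we use the notation of Lemma 2.2 and distinguish three ranges of $t$.

Suppose that $t\le t_1$. Then $\|x\|_0\ge\|S_{t_1}y\|_0$, and (2.4) and (3.1) give

$$
\mu=t\,(\|S_ty\|+tH)=(\nu(t)+o_P(1))\sqrt n.\tag{3.5}
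$$

This is the dense alternative.

Suppose that $t_1\le t\le T$. By (3.1) and Lemma 3.1, there is a constant $c>0$ such that, w.h.p. and throughout this range,

$$
\|S_ty\|-tH=\sqrt n\Bigl(\frac{\beta^2-t\alpha}{\beta}+o_P(1)\Bigr)\le-c\sqrt n.
$$

By (2.4), the left-hand side is at least $-2T$. This range therefore does not occur.

Suppose that $t>T$. Then $\|x\|_0\le\|S_Ty\|_0\le\varepsilon n$. Either $\mu\ge\sqrt n$, or $\|x\|^2=\mu^2/t^2\le n/T^2$. Since $\gamma<1$, both cases give $\mu\ge(\gamma-\varepsilon)\sqrt n$, the second by (3.4).

(ii) In the sparse alternative with $\|x\|_0\ge2$, we have $t>T$. By (3.2), $t\|S_t\xi\|\le\sqrt n/8$ w.h.p. Hence (2.4) yields

$$
(\gamma-\varepsilon)\sqrt n\le\mu\le2t\|S_ty\|+2t^2\le\tfrac14\sqrt n+2t\|\theta\|+2t^2.
$$

The last two terms are $o(\sqrt n)$ when $t\le\sqrt{2\log n}$. Therefore $t>\sqrt{2\log n}\ge\|\xi\|_\infty$ w.h.p., and $S_ty$ vanishes off the support of $\theta$.

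(iii) Apply the proof of (i) with $\varepsilon<\gamma-\nu(t_0)$. The sparse alternative is excluded, so $t\le t_1<1$. By (3.5), $\nu(t)=\nu(t_0)+o_P(1)$. Lemma 3.1 gives $t=t_0+o_P(1)$, and (3.1) completes the proof. ∎

**Example 3.3.** On pure noise, the candidates of [9] with support sizes $2\le k<(p_*-\varepsilon)n$ lose for every $\mu$, w.h.p. The timing experiment in [9] uses half-normal entries and $\mu=0.6\sqrt n$. For unit scale, $\nu(t_0)=0.6$ gives $t_0\approx0.65$, so the operator retains about $51\%$ of the entries. As $\mu/\sqrt n$ increases to $\gamma$, this fraction decreases to about $35.5\%$. Beyond $\gamma$, at most one entry survives.

Ordinary thresholding finds the support of a signal whose nonzero entries exceed a suitable multiple of $\sqrt{\log n}$. The gap forces a much larger amplitude.

**Corollary 3.4.** *Let $s\to\infty$ with $s=o(n/\log^2n)$. Suppose that $\theta$ has exactly $s$ nonzero entries, each of modulus $M=c\,(n/s)^{1/4}$, where $c>0$ is fixed.*

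*(i) If $c<\sqrt{2\gamma}$ and $\varepsilon>0$, then w.h.p., for every $\mu$, every proximal point has at most one or at least $(p_*-\varepsilon)n$ nonzero entries.*

*(ii) If $c>\sqrt{2\gamma}$ and $\mu=\gamma'\sqrt n$ with fixed $\gamma'\in(\gamma,c^2/2)$, then w.h.p. every proximal point has the same support as $\theta$.*

*Proof.* We have $\|\theta\|^2=c^2\sqrt{sn}=o(n/\log n)$, so parts (i) and (ii) of Theorem 3.2 apply. Also $\|\xi\|_\infty=o_P(M)$. Hence $z=\|y\|_\infty$ and all $|y_i|$ with $\theta_i\ne0$ equal $(1+o_P(1))M$.

(i) A point in the sparse alternative with $\|x\|_0\ge2$ has $H\le\sqrt s$. By (2.4), $2\mu\le(c^2+o_P(1))\sqrt n$. For small $\varepsilon$, this contradicts $\mu\ge(\gamma-\varepsilon)\sqrt n$.

(ii) Since $\gamma'>\gamma$, the sparse alternative holds. Taking $v=\theta$ in (2.3) gives

$$
\|x\|^2\ge\|\theta\|^2+2\langle\theta,\xi\rangle-2\mu\sqrt s=(c^2-2\gamma'+o_P(1))\sqrt{sn}.
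$$

Thus $H\ge\|x\|/z\to\infty$ in probability. In particular, $\|x\|_0\ge2$ and $\operatorname{supp}x\subseteq\operatorname{supp}\theta$. By (2.2),

$$
t\le\frac{\|x\|}{2(H-1)}\le\frac{zH}{2(H-1)}=\bigl(\tfrac12+o_P(1)\bigr)M,
$$

so no entry in the support of $\theta$ is removed. ∎

## 4 Estimates for two observation models

We next allow undersampling. Let $y=A\theta+\xi$ with $\xi\sim\mathcal N(0,I_m)$. We consider two models, each with a critical parameter $\mu_*$.

- **Denoising (D).** Here $m=n$, $A=I$, and $\mu_*=\gamma\sqrt n$.
- **Gaussian measurements (G).** The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, independent of $\xi$. We assume $n/m\to\infty$ and put $\mu_*=\sqrt{\tfrac12m\log(n/m)}$.

In both models, $s\le m$ satisfies $s\to\infty$ and $s\log(en/s)=o(m)$. With $\tau:=\sqrt{2\log(n/s)}$, we have $\tau\to\infty$ and

$$
\tau^2s=o(\mu_*\sqrt s),\qquad \mu_*\sqrt s=o(m).\tag{4.1}
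$$

In (D), both relations follow from $s=o(n)$. In (G), put $L=\log(n/m)$. They then follow from $sL=o(m)$ and $\tau^4s\le8sL^2+8s\log^2(m/s)=o(mL)$.

For model (G), we use two known results. The first bounds singular values [4, Theorem II.13]. Those of any fixed $k\le m$ columns of $A$ lie within $\sqrt{k/m}+\delta$ of $1$ with probability at least $1-2e^{-m\delta^2/2}$. A union bound shows that, for any given sequence $k\le m$, w.h.p.

$$
\bigl|\|Ad\|-\|d\|\bigr|\le\rho_k\|d\|\quad\text{whenever }\|d\|_0\le k,\qquad \rho_k:=3\sqrt{k\log(en/k)/m}.\tag{4.2}
$$

The second is Gordon's min–max inequality [6], in the form of [12, Theorem 3(i)]. Let $G$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors of matching dimensions. If $U,V$ are compact sets of unit vectors and $\psi$ is continuous on $U$, then for every $c\in\mathbb R$,

$$
\mathbb P\Bigl\{\min_{u\in U}\max_{v\in V}\bigl(\langle v,Gu\rangle+\psi(u)\bigr)<c\Bigr\}
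\le2\,\mathbb P\Bigl\{\max_{v\in V}\langle g',v\rangle+\min_{u\in U}\bigl(\psi(u)-\langle g,u\rangle\bigr)\le c\Bigr\}.\tag{4.3}
$$

No convexity is required. Our use of (4.3) to bound residuals follows [12, 15]. The proof of part (d) below uses the $\ell_1$-quotient property of Gaussian matrices (see [13]), which we derive with the constant we need.

**Lemma 4.1.** *Write $\|d\|_{(s)}=\|d\|+\|d\|_1/\sqrt s$. In either model, there are $\eta=o_P(1)$ and an absolute constant $C$ such that the following hold w.h.p. for all $d,d'\in\mathbb R^n$.*

*(a) $|\langle Ad,Ad'\rangle-\langle d,d'\rangle|\le\eta\,\|d\|_{(s)}\|d'\|_{(s)}$.*

*(b) $|\langle\xi,Ad\rangle|\le2\tau\sqrt s\,\|d\|_{(s)}$.*

*(c) $\|\xi\|^2-\|\xi-Ad\|^2\le2(1+\eta)\mu_*h(d)$.*

*(d) If $\|\theta\|^2=o(m)$, then all $\mu>0$ and $x\in\mathcal M_\mu(y)$ satisfy*

$$
\|Ax\|\le C\|x\|,\qquad \mu\ge(1-\eta)\mu_*\bigl(1-2\|Ax\|^2/m\bigr).
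$$

*Proof.* **Part (b).** We have $A^{\mathsf T}\xi=\sigma g$ with $g$ standard Gaussian, where $\sigma=1$ in (D) and $\sigma=\|\xi\|/\sqrt m$ in (G). Since $\beta(\tau)^2\le p(\tau)\le e^{-\tau^2/2}$, we have $\mathbb E\|S_\tau g\|^2\le s$. Thus $\|S_\tau g\|\le\tau\sqrt s$ and $\sigma\le2$ w.h.p. Now apply (2.1).

**The other parts in model (D).** Part (a) is trivial, and (d) is (3.4). For (c), let $d\ne0$ and $w=|\langle\xi,d\rangle|/\|d\|$. The left-hand side of (c) is at most $w^2$. Taking $t=w/(2h(d))$ in (2.1) gives $w\le2\|S_t\xi\|$. Hence $w^2\le4h(d)\,t\|S_t\xi\|$, and (3.3) applies.

For the rest of the proof, we work in model (G) and put

$$
\tau_0=\sqrt{2L},\qquad \kappa_0=\sqrt m/\tau_0.
$$

Both quantities tend to infinity, and $2\mu_*=\tau_0\sqrt m=\tau_0^2\kappa_0=m/\kappa_0$.

**Part (a).** Split a vector $d$ into blocks of $k$ entries in order of decreasing modulus. The Euclidean norms of the blocks sum to at most $\|d\|+\|d\|_1/\sqrt k$. Taking $k=s$ and applying (4.2) to pairs of blocks gives (a), with coefficient $2\rho_{2s}+\rho_{2s}^2=o(1)$. For $k=\lceil\kappa_0^2\rceil$, we have $\rho_k=O(1)$, and the same splitting gives

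$$
\|Ad\|\le C\|d\|\quad\text{whenever }h(d)\le2\kappa_0.\tag{4.4}
$$

**Part (c).** Let $g\in\mathbb R^n$ be standard Gaussian. For $t\ge\tau_0$, we have $t(|z|-t)_+\le|z|(|z|-\tau_0)_+$. Moreover,

$$
n\,\mathbb E\bigl[Z^2(|Z|-\tau_0)_+^2\bigr]\le2n\phi(\tau_0)\int_0^\infty(\tau_0+w)^2w^2e^{-\tau_0w}\,dw=O(m/\tau_0).
$$

By Markov's inequality, $\sup_{t\ge\tau_0}t\|S_tg\|\le\sqrt m$ w.h.p. On this event, (2.1) with $t=\tau_0\sqrt{\kappa_0/h(d)}$ shows that

$$
\langle g,d\rangle\le\psi(d):=(\tau_0+1)\sqrt{\kappa_0\|d\|_1\|d\|}\quad\text{whenever }\|d\|_1\le\kappa_0\|d\|.
$$

Apply (4.3) with this $\psi$, with $G=[\sqrt mA,\,-\xi]$, with $V$ the unit sphere of $\mathbb R^m$, and with

$$
U=\{(d,\zeta)\in\mathbb R^{n+1}:\|d\|^2+\zeta^2=1,\ \|d\|_1\le\kappa_0\|d\|\}.
$$

Put $\omega=\sqrt{\tau_0}$. W.h.p., the random variable on the right of (4.3) is at least $\|g'\|-|g_{n+1}|>\sqrt m-\omega$. By homogeneity, we may apply the resulting bound to $(d,\sqrt m)$. Thus, w.h.p., every $d\ne0$ with $h(d)\le\kappa_0$ satisfies

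$$
\sqrt m\,\|Ad-\xi\|\ge(\sqrt m-\omega)\sqrt{m+D^2}-\psi(d),\qquad D:=\|d\|.
$$

Let $W=(\tau_0+1+\omega)\sqrt{\kappa_0h(d)}$. Since $\sqrt{m+D^2}\le\sqrt m+D$ and $\kappa_0h(d)\ge1$, it follows that

$$
\|Ad-\xi\|+\omega\ge\sqrt{m+D^2}-DW/\sqrt m.
$$

If $W^2\le m$, the right-hand side is at least $\sqrt{m-W^2}$ by the Cauchy–Schwarz inequality. Consequently,

$$
\|Ad-\xi\|^2\ge m-W^2-2\omega\sqrt m.
$$

This last inequality is trivial if $W^2>m$, which covers the case $h(d)>\kappa_0$. It therefore holds for all $d\ne0$. Since $\|\xi\|^2\le m+\omega\sqrt m$ w.h.p., the left-hand side of (c) is at most $W^2+3\omega\sqrt m$. Part (c) follows from $W^2=(2+o(1))\mu_*h(d)$, $\omega\sqrt m=o(\mu_*)$ and $h(d)\ge1$.

**Part (d).** Let $A'$ be $A$ without its first column. Apply (4.3) with $G=\sqrt m\,A'^{\mathsf T}$, with $\psi=0$, and with $U$ the unit sphere of $\mathbb R^m$. Let $V$ consist of the vectors with exactly $m$ nonzero entries, all of modulus $m^{-1/2}$.

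For every fixed $\delta\in(0,1)$, we have $np((1-\delta)\tau_0)/m\to\infty$. The $m$th largest modulus in $g'$ is therefore at least $(1-o_P(1))\tau_0$. Since $\|g\|=O_P(\sqrt m)$, the random variable on the right of (4.3) is at least $(1-o_P(1))\tau_0\sqrt m$. As $\langle v,Gu\rangle\le m\|A'^{\mathsf T}u\|_\infty$ for $v\in V$, we conclude that

$$
\min_{\|u\|=1}\|A'^{\mathsf T}u\|_\infty\ge(1-o_P(1))/\kappa_0.
$$

By comparison of support functions, the image of the unit $\ell_1$ ball under $A'$ contains the centered Euclidean ball of this radius. Since $\|Ae_1\|=1+o_P(1)$, we can write $Ae_1=A'w$ with $\|w\|_1\le(1+o_P(1))\kappa_0$.

The vector $(1,-w)$ lies in the kernel of $A$, and its ratio is at most $1+\|w\|_1$. Adding a large multiple of it to a solution of $Av=y$, as in [11, Proposition 1], produces a vector $v$ with

$$
Av=y,\qquad h(v)\le(1+o_P(1))\kappa_0,\qquad \Gamma(v)=\|y\|^2=(1+o_P(1))m.
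$$

Lemma 2.1 gives $\|Ax\|\le\|y\|$. Hence (2.3) implies $h(x)\le h(v)\le2\kappa_0$, and (4.4) gives the first assertion. Inequality (2.3) also gives $\mu\ge(\|y\|^2-\|Ax\|^2)/(2h(v))$, which implies the second. ∎

## 5 The sharp worst-case error

Parts (c) and (d) of Lemma 4.1 identify $\mu_*$ as the level at which the model stops fitting the noise. At that level, a signal with $s$ entries of equal modulus is worth its penalty only if its energy exceeds about $2\mu_*\sqrt s$. The next theorem shows that this quantity is the worst-case squared error. Explicitly,

$$
2\mu_*\sqrt s=\begin{cases}2\gamma\sqrt{sn}\approx1.56\sqrt{sn}&\text{in model (D)},\\[1mm] \sqrt{2sm\log(n/m)}&\text{in model (G)}.\end{cases}
$$

**Theorem 5.1.** *Consider either model of Section 4, and fix $\varepsilon\in(0,1)$.*

*(i) Let $\theta$ have exactly $s$ nonzero entries, of equal modulus, with $\|\theta\|^2=2(1-\varepsilon)\mu_*\sqrt s$. Then*

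$$
\inf_{\mu>0}\ \inf_{x\in\mathcal M_\mu(y)}\|x-\theta\|^2\ge(1-o_P(1))\,\|\theta\|^2.
$$

*(ii) Let $\theta$ be any sequence with $\|\theta\|_0\le s$. Let $\widehat R\ge0$ be any random variable with $\tau\,|\widehat R-\|\theta\||=o_P(\mu_*)$, and set*

$$
\mu=(1+\varepsilon)\mu_*+8\tau\widehat R.
$$

*Then w.h.p. $\mathcal M_\mu(y)$ is nonempty, and each of its elements satisfies*

$$
\|x-\theta\|^2\le2(1+2\varepsilon)\mu_*\sqrt s.
$$

*Proof.* Put $R=\|\theta\|$, and work on the event of Lemma 4.1.

(i) It suffices to consider minimizers $x\ne0$ with $\|x-\theta\|\le R$. By (4.1), $R^2=o(m)$. Lemma 4.1(d) gives $\|Ax\|\le2CR$, and then $\mu\ge(1-o_P(1))\mu_*$. By (2.2), $h(x)=O(\sqrt s)$. The direction $u=x/\|x\|$ therefore satisfies $\|u\|_{(s)}=O(1)$, while $\|\theta\|_{(s)}=2R$.

Let $q=\langle\theta,u\rangle/R$. Since $\|x-\theta\|\le R$, we have $0<q\le1$. Since $\|\theta\|_\infty=R/\sqrt s$, we have $h(x)\ge q\sqrt s$. Lemma 2.1 and Lemma 4.1(a)–(b) give

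$$
\|Ax\|=\frac{\langle y,Au\rangle}{\|Au\|}=\frac{qR+o_P(R)+O(\tau\sqrt s)}{1+o_P(1)}=(q+o_P(1))R,
$$

where the last step uses (4.1). Substitution into (2.2) yields

$$
2(1-o_P(1))\mu_*(q\sqrt s-1)\le(q^2+o_P(1))\,2(1-\varepsilon)\mu_*\sqrt s.
$$

As $s\to\infty$, we obtain $q\le(1-\varepsilon)q^2+o_P(1)$. Since $q\le1$, this forces $q=o_P(1)$. Finally, $\|x-\theta\|^2\ge(1-q^2)R^2$.

(ii) Write $\mu=\mu_0+8\tau R$, so that $\mu_0=(1+\varepsilon+o_P(1))\mu_*$. We bound the whole sublevel set $\{x:Q(x)\le Q(\theta)\}$. Let $x=\theta+d$ belong to it, with $d\ne0$, and put $D=\|d\|$ and $\kappa=h(d)$. Then

$$
\Delta:=\|\xi\|^2-\|\xi-Ad\|^2=2\langle\xi,Ad\rangle-\|Ad\|^2\ge2\mu\,(h(x)-h(\theta)).\tag{5.1}
$$

Since $\theta$ is $s$-sparse,

$$
(R+D)h(x)\ge\|x\|_1\ge\|\theta\|_1+\|d\|_1-2\sqrt s\,D,\qquad (R+D)h(\theta)\le\|\theta\|_1+\sqrt s\,D.
$$

Subtracting gives

$$
h(x)-h(\theta)\ge\frac{D}{R+D}\,(\kappa-3\sqrt s).\tag{5.2}
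$$

Fix $K\ge6$ with $(1-3/K)(1+\varepsilon)>1$. We claim that $\kappa\le K\sqrt s$. Otherwise, Lemma 4.1(b) gives $\Delta\le8\tau D\kappa$. Combining this with (5.1), (5.2) and Lemma 4.1(c), we find

$$
2\Bigl(1-\frac3K\Bigr)\mu\kappa\le\Delta+\frac RD\,\Delta\le2(1+\eta)\mu_*\kappa+8\tau R\kappa.
$$

Since $1-3/K\ge1/2$, it follows that $(1-3/K)\mu_0\le(1+\eta)\mu_*$. This fails w.h.p. by the choice of $K$, which proves the claim.

We now have $\|d\|_{(s)}\le(K+1)D$. The difference $h(\theta)-h(x)$ is at most $\sqrt s$, and by (5.2) it is also at most $3\sqrt sD/(R+D)$. Apply the first bound to the term $\mu_0$ and the second to the term $8\tau R$. This gives

$$
2\mu\,(h(\theta)-h(x))\le2\mu_0\sqrt s+48\tau\sqrt s\,D.
$$

By (5.1) and Lemma 4.1(a)–(b),

$$
(1-o_P(1))D^2\le2\mu_0\sqrt s+(4K+52)\,\tau\sqrt s\,D.
$$

In view of (4.1), $D^2\le(2+o_P(1))\mu_0\sqrt s$, which gives the stated bound. The sublevel set is thus bounded. It is also nonempty, and $Q$ is lower semicontinuous, so a minimizer exists. ∎

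In part (i), the infimum is taken after the noise is drawn. For these signals, no choice of $\mu$ improves asymptotically on the zero estimator, even if the choice uses both $\theta$ and $\xi$.

The parameter in part (ii) can be computed from the data and $s$. By (4.1), one may take $\widehat R$ to be the norm of any estimator with error $O_P(\tau\sqrt s)$. In model (G), the Lasso is such an estimator [2]. In model (D), one may take $\widehat R=\|S_\tau y\|$, because

$$
\|S_\tau y-\theta\|\le\|S_\tau\xi\|+\tau\sqrt s+\|\xi_{\operatorname{supp}\theta}\|=O_P(\tau\sqrt s).
$$

## 6 Improvement with a discarded candidate

We return to model (D) and show that the candidate family of [9] contains a good estimator. For $k\ge2$, the candidate direction with support size $k$ is the positive local minimizer, if there is one, of

$$
u\mapsto-\tfrac12\langle\mathfrak y_k,u\rangle^2+\mu\langle\mathbf 1,u\rangle
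$$

on the unit sphere of $\mathbb R^k$. Here $\mathfrak y_k$ lists the $k$ largest moduli in $y$, and signs and positions are restored afterwards. For $k=1$, the candidate is the direction of a largest entry.

**Theorem 6.1.** *In model (D), let $\|\theta\|_0\le s$. From $y$ and $s$ one can construct a parameter $\mu$ and a point $\tilde x$ with the following properties. Almost surely, $\tilde x$ is a strict local minimizer of $Q$ whose direction is a candidate. Moreover,*

$$
\|\tilde x-\theta\|^2\le(6+o_P(1))\,s\log(n/s).
$$

*Proof.* Let $J=\{i:|y_i|>\tau\}$ and $k=|J|$, and let $j$ index an entry of largest modulus. Almost surely, $y\ne0$ and no $|y_i|$ equals $\tau$.

Suppose first that $k\ge2$ and $\|y_J\|^2>3\tau^2k$. Put

$$
B=\|S_\tau y\|,\quad u=S_\tau y/B,\quad H=\|u\|_1,\quad r=\langle y,u\rangle=B+\tau H,\quad \tilde x=ru,\quad \mu=\tau r.
$$

Since $\|y_J\|^2=B^2+2\tau BH+\tau^2k\le2Br+\tau^2k$, we have $Br>\tau^2k$.

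Restrict $Q$ to the vectors supported on $J$. This restriction is smooth near $\tilde x$, and its gradient there is $Bu+\tau\operatorname{sign}(u)-y_J=0$. Put $w=\operatorname{sign}(u)-Hu$, so that $w\perp u$ and $\|w\|^2=k-H^2$. The Hessian of the restriction at $\tilde x$ is

$$
uu^{\mathsf T}+\frac Br\,(I-uu^{\mathsf T})-\frac\tau r\,(uw^{\mathsf T}+wu^{\mathsf T}).
$$

It is positive definite because $Br>\tau^2\|w\|^2$. For $i\notin J$, the one-sided derivatives of $Q$ with respect to $|x_i|$ are at least $\tau-|y_i|>0$ at $\tilde x$, and they remain positive nearby. Hence $\tilde x$ is a strict local minimizer in $\mathbb R^n$. For unit vectors $u'$ near $u$,

$$
Q(\langle y,u'\rangle u')=\tfrac12\|y\|^2-\tfrac12\langle y,u'\rangle^2+\mu\|u'\|_1.
$$

Thus $u$ is the candidate direction with support size $k$.

In all other cases, take $\tilde x=y_je_j$ and $\mu=2y_j^2$. This is the candidate with support size one. It is a strict local minimizer along its axis, and the other one-sided derivatives are at least $2|y_j|-|y_i|>0$. So it is again a strict local minimizer in $\mathbb R^n$.

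It remains to bound the error. Let $\Sigma=\operatorname{supp}\theta$ and $\Lambda=J\cup\Sigma\cup\{j\}$. Gaussian tail estimates give

$$
\mathbb E|J\setminus\Sigma|=O(s/\tau),\qquad \mathbb E\|\xi_{J\setminus\Sigma}\|^2=O(\tau s).
$$

Also $\mathbb E\|\xi_\Sigma\|^2\le s$, and $|\xi_j|\le\tau$ if $j\notin J\cup\Sigma$. Therefore

$$
|\Lambda|\le(1+o_P(1))s,\qquad \|y_\Lambda-\theta\|=\|\xi_\Lambda\|=o_P(\tau\sqrt s).
$$

In the first case, $\tilde x$ is the projection of $y_\Lambda$ onto the line spanned by $S_\tau y$. Hence $\|\tilde x-y_\Lambda\|^2\le\|S_\tau y-y_\Lambda\|^2\le\tau^2|\Lambda|$. If $k\le1$, every entry of $\tilde x-y_\Lambda$ has modulus at most $\tau$, so the same bound holds. In the remaining case, $\|\tilde x-y_\Lambda\|^2\le\|y_\Lambda\|^2\le3\tau^2|\Lambda|$. The triangle inequality now gives $\|\tilde x-\theta\|^2\le(3+o_P(1))\tau^2s$. ∎

For the signals of Theorem 5.1(i), this error is $o_P(\|\theta\|^2)$ by (4.1). W.h.p., therefore, the exact method run with this $\mu$ examines an accurate candidate and rejects it. The point it returns is asymptotically no more accurate than zero.

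## 7 Conclusion

On Gaussian noise, about $35\%$ of the support sizes in the finite description of the $\ell_1/\ell_2$ proximity operator cannot be selected by any parameter. This gap places the threshold for support recovery at amplitude $\sqrt{2\gamma}\,(n/s)^{1/4}$. The same comparisons give worst-case squared errors asymptotic to $2\gamma\sqrt{sn}$ in denoising and $\sqrt{2sm\log(n/m)}$ under Gaussian measurements. In denoising, a locally optimal candidate restores the minimax order.

Our constant for Gaussian measurements requires $n/m\to\infty$. We have not determined it when $m$ is proportional to $n$, and Theorem 6.1 is proved only for denoising.
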